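# Multi-Agent Best Arm Identification with Perfect Privacy against Many Wiretaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether independent agents, sharing no key, can tell a coordinator which of $K$ arms is best while the messages of any $c$ of them reveal nothing about it. They can, by using the suboptimal arms as a key. Suppose the arms are labeled at random, and let $D$ count the distinct arrangements of the suboptimal arms. We prove that perfect privacy is possible if and only if $c<D$. For agents that all run the same routine, we also determine how many are needed to reach confidence $1-\delta$. The answer is a staircase: for each fixed integer $d\ge1$, it is of order $c^2K^{2/d}\log(1/\delta)$ when $c$ lies between constant multiples of $D^{1/(d+1)}$ and $D^{1/d}$. The upper bound uses one short message per agent. The lower bound holds with unlimited samples and messages.

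## 1. Introduction

In *multi-agent best arm identification* (BAI), several agents sample the same bandit and report to a coordinator, who must name the arm with the highest mean. That name may itself be valuable, and the links carrying the reports may be tapped. Féraud et al. (2019) and Rio et al. (2023) model this risk with $(\epsilon,\eta)$-*privacy*: an adversary reading one agent's messages should find an $\epsilon$-optimal arm with probability at most $1-\eta$.

Their algorithms weaken each agent's vote, through low local confidence or random erasures, and let the coordinator add up many weak votes. Each vote is useful only because it leaks a little. Rio et al. make three remarks that point beyond this approach. They note that exchanging keys is difficult in their setting, that the level $1-\eta=1/K$ reduces the adversary to a blind guess, and that one could let the adversary watch $c$ agents. Together, these remarks raise a question.

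> *Without keys, how many agents can an adversary watch while still doing no better than a blind guess? How many agents does the coordinator then need?*

One might expect that not even one wiretap can be tolerated, since the agents are independent given the environment. However, the environment contains more than the best arm. Every agent can also learn which arm is second, which is third, and so on. If the adversary does not know this arrangement, it can serve as a common key that nobody had to distribute.

We determine how much this key is worth. Let $D$ be the number of arrangements consistent with a given best arm.

1. Perfect privacy against $c$ wiretaps is possible **exactly when $c<D$**.
2. Call a protocol *anonymous* if all agents run the same routine. For fixed $d$ and $D^{1/(d+1)}\lesssim c\lesssim D^{1/d}$, the optimal number of anonymous agents is
$$\Theta\big(c^2K^{2/d}\log(1/\delta)\big).$$
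Proposition 5.3 gives bounds that are uniform in $d$.

The exponent $d$ is an integer, and the lower bound shows that no protocol interpolates between consecutive values. On some instances, multiplying the number of wiretaps by a constant multiplies the required number of agents by $\Theta(K)$.

**Structure of the paper.** Sect. 2 reviews earlier work and Sect. 3 gives the model. Sect. 4 presents our algorithm, PHASE REPORTING. Sect. 5 contains the lower bounds and the main result, which Sect. 6 illustrates. All proofs are in Appendix A.

## 2. Related Work

Féraud et al. (2019) introduced $(\epsilon,\eta)$-privacy, and Rio et al. (2023) used message erasures to separate the privacy level from the local accuracy. Both analyze a single wiretap, and neither treats perfect privacy against coalitions. Other works rely on encryption (Ciucanu et al., 2022) or hide the best arm from an observer of the arm pulls (Cohen & Günlü, 2025). In distributed testing, Kurri et al. (2026) study a complementary goal. There the server must learn the hypothesis class and nothing else, which in general requires a shared key.

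Our problem is a form of secret sharing (Shamir, 1979) with no dealer, a common seed taking only $D$ values, and free local randomness. Anonymous sharing with a dealer is studied by Bishop et al. (2025). Bogdanov et al. (2016) relate the gap between the privacy and reconstruction thresholds to approximate degree, and Bogdanov et al. (2022) obtain quadratic gaps from simple sources. For deterministic one-bit shares, the oracle identification algorithm of Kothari (2014) implies that $\Omega(c^2/\log(KD))$ shares are needed. These results anticipate our factor $c^2$. We know of no earlier result giving the factor $K^{2/d}$ or its jumps.

Given the best arm, the messages follow a mixture of $D$ product distributions. With arbitrary weights, a mixture of $D$ i.i.d. laws is identified by groups of $2D-1$ samples, and this is sharp (Rabani et al., 2014; Vandermeulen & Scott, 2019). Chen & Moitra (2019) show that moments of degree $2D$ identify mixtures of binary product distributions. Our weights are equal, which lowers the threshold to $D$. Our main lower bound is quantitative and applies below the threshold, where it limits how well separated $K$ mixtures with the same first $c$ moments can be.

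Several of our tools are classical. The algorithm uses lattice cubature rules (Sloan & Joe, 1994), a Gilbert–Varshamov packing, and a linear Bernoulli factory (Nacu & Peres, 2005; Huber, 2016). The impossibility result uses an identity of Frobenius (see Buchstaber & Rees, 2002). The lower bound uses Macaulay's theorem on Hilbert functions, a commutator form of the inequality of Araki & Yamagami (1981), and polynomial kernels in the spirit of Fang & Fawzi (2021).

## 3. Multi-Agent BAI with Perfectly Private Communications

### 3.1. Multi-Agent Bandits with Random Labels

We consider $K\ge2$ arms with rewards in $[0,1]$ and a unique best arm. Arms with equal means form a *tier*. We assume that arms in a tier have the same reward distribution, as Bernoulli arms do. The tiers have sizes $k_1=1,k_2,\dots,k_L$, in decreasing order of mean, and $\Delta$ is the smallest gap between two tiers.

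An *arrangement* $\theta$ assigns the labels $1,\dots,K$ to tiers of these sizes. Let $\Theta$ be the set of arrangements, $S(\theta)$ the label of the best arm, and $\Theta_s=\{\theta:S(\theta)=s\}$. Each $\Theta_s$ has size
$$D=\frac{(K-1)!}{k_2!\cdots k_L!}.$$

**Assumption 3.1.** (*Random labels*) The arrangement is uniform on $\Theta$. The adversary knows the protocol and the reward distribution of each tier, but not $\theta$.

**Assumption 3.2.** (*Keyless one-way communication*) Each of $N$ agents runs a local routine that uses only its own rewards and its own coins. Agent $n$ sends messages $\mathcal M_n$ to the coordinator and receives none. The coordinator does not pull arms.

Thus $\mathcal M_1,\dots,\mathcal M_N$ are independent given $\theta$. Rio et al. (2023) also let the coordinator send back an active set. We exclude a return link because, if hidden from the adversary, it could simply deliver keys. As in their model, one unfinished agent is active in each round and may pull every arm once. The activation order does not affect the content of the messages.

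### 3.2. Perfect Privacy against Coalitions

**Definition 3.3.** (*Perfect $c$-privacy*) For $c\ge1$, a protocol is perfectly $c$-private if $(\mathcal M_n)_{n\in I}$ is independent of $S(\theta)$ for every set $I$ of at most $c$ agents.

Equivalently, an adversary who reads $c$ agents guesses the best arm with probability at most $1/K$. This is $(\epsilon,1-1/K)$-privacy against $c$ wiretaps, for any $\epsilon<\Delta$.

A protocol is *$\delta$-correct* if, for every $\theta$, the coordinator returns $S(\theta)$ with probability at least $1-\delta$. It is *anonymous* if all agents run the same routine, so that their messages are i.i.d. given $\theta$. We write $N^\star(c,\delta)$ for the least number of agents in an anonymous, perfectly $c$-private, $\delta$-correct protocol.

**Notation.** For an integer $1\le j<D$, let
$$d(j)=\max\Big\{d\in\mathbb N:\binom{j+d}{d}\le D\Big\},\qquad \Gamma(j)=\Big(\frac{j}{d(j)}\Big)^2K^{2/d(j)}.$$
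The function $d(\cdot)$ is nonincreasing and at least $1$. For $f:\Theta\to\mathbb R$, we write $E_sf$ for the average of $f$ over $\Theta_s$.

## 4. Using the Suboptimal Arms as a Key

### 4.1. Encoding Arrangements as Phases

Number the elements of each $\Theta_s$ by $w=0,\dots,D-1$, and consider the angle
$$\varphi=\frac{2\pi}{D}\Big(w+\frac sK\Big).$$
Suppose each agent sends a random sign with mean proportional to $\cos\varphi$ or $\sin\varphi$. The law of $c$ signs is a trigonometric polynomial of degree at most $c$ in $\varphi$. If $c<D$, averaging over $w$ leaves only its constant term, so nothing about $s$ is revealed. With enough signs, however, the coordinator locates $\varphi$ and recovers $s$.

A larger key allows several angles, which leaves more room to separate the $K$ answers. For an integer $m\ge1$, put
$$Q=c+1\ \text{ if } m=1,\qquad Q=4^m\binom{c+m}{m}\ \text{ if } m\ge2.$$
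We call $m$ *admissible* if $Q\le D$. In particular, $m=1$ is admissible whenever $c<D$.

**Lemma 4.1.** (*Phase code*) *For admissible $m$, there is a map $x:\Theta\to[-1,1]^{3m}$ such that:*

1. *for every polynomial $f$ of degree at most $c$, $E_s[f\circ x]$ does not depend on $s$;*
2. *if $S(\theta)\ne S(\theta')$, then $\|x(\theta)-x(\theta')\|_2^2\ge\rho^2:=\frac m2(2QK)^{-2/m}$.*

### 4.2. A Perfectly Private Algorithm

An agent can only estimate $\theta$, and even rare estimation errors could break exact independence. The next lemma replaces an unknown error rate by a known one.

**Lemma 4.2.** (*Exact noise*) *There is a procedure EXACTSIGN with the following property. Let $X\in\{\pm1\}$ satisfy $\mathbb P(X=b)\ge15/16$ for an unknown sign $b$. From independent copies of $X$, at most $153$ in expectation, the procedure returns $\sigma\in\{\pm1\}$ with $\mathbb E\sigma=b/\sqrt2$.*

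---

**Algorithm 1** PHASE REPORTING

**Input:** tier sizes, $\Delta$, an admissible $m$, the public map $x$

*Each agent:*

1. Draw $i$ uniformly from $\{1,\dots,3m\}$ and $U$ uniformly from $[-1,1]$.
2. Run EXACTSIGN to obtain $\sigma$. Keeping $i$ and $U$ fixed, produce each copy of $X$ as follows:
   - pull every arm $n_0=\lceil2\Delta^{-2}\log(32K)\rceil$ fresh times;
   - sort the empirical means into tiers of the given sizes, obtaining $\hat\theta$;
   - set $X=1$ if $x_i(\hat\theta)>U$, and $X=-1$ otherwise.
3. Send $(i,\sigma)$.

*Coordinator:*

4. Form $\hat x=\frac{3\sqrt2\,m}{N}\sum_{n}\sigma_n\mathbf e_{i_n}$, where $(\mathbf e_i)$ is the standard basis.
5. Return $S(\theta')$ for a $\theta'$ minimizing $\|\hat x-x(\theta')\|_2$.

---

**Proposition 4.3.** (*Privacy*) *PHASE REPORTING is perfectly $c$-private.*

**Proposition 4.4.** (*Failure probability*) *PHASE REPORTING is $\delta$-correct if $N\ge480\,(2QK)^{2/m}\big(5m+\log\frac1\delta\big)$. This threshold is*
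$$\mathcal O\Big(\big(1+\tfrac cm\big)^2K^{2/m}\big(m+\log\tfrac1\delta\big)\Big).$$

**Proposition 4.5.** (*Sample complexity*) *Each agent sends one message of $\lceil\log_2(6m)\rceil$ bits and is active for at most $153\,n_0$ rounds in expectation. If the tier distributions are known, the same message law can be produced in exactly $n_0$ rounds.*

Algorithm 1 needs only the tier sizes and a lower bound on $\Delta$, not the means. Definition 3.3 concerns the content of the messages. The fixed-time version in Proposition 4.5 also ensures that their timing reveals nothing.

## 5. The Limits of Keyless Privacy

The lower bounds in this section allow arbitrary messages. They hold even if every agent is told $\theta$.

### 5.1. The Largest Tolerable Coalition

**Proposition 5.1.** (*Exact threshold*) *If $c\ge D$, then in every perfectly $c$-private protocol, anonymous or not, $(\mathcal M_1,\dots,\mathcal M_N)$ is independent of $S(\theta)$. Hence, for $0<\delta<1-1/K$, a perfectly $c$-private and $\delta$-correct protocol exists if and only if $c<D$.*

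### 5.2. The Optimal Number of Agents

In an anonymous protocol, let $p_\theta$ be the law of one agent's messages. Define
$$H^2(\theta,\theta')=\int\big(\sqrt{dp_\theta}-\sqrt{dp_{\theta'}}\big)^2,\qquad \gamma=\min_{S(\theta)\ne S(\theta')}H^2(\theta,\theta').$$
Privacy forces two arrangements with different best arms to produce nearly the same messages.

**Proposition 5.2.** (*Separation bound*) *Suppose that $\frac1D\sum_{\theta\in\Theta_s}p_\theta^{\otimes c}$ does not depend on $s$. Let $r$ be an integer with $1\le r\le c/8$, $r<D$ and $d(r)\le r$. Then $\gamma\le10^6/\Gamma(r)$.*

The proof studies polynomials in the message probabilities, viewed as functions on $\Theta$. Privacy confines those of degree $r$ to a space of dimension at most $D$. By Macaulay's theorem, the dimension then grows with the degree at most as it would in $d(r)$ variables. This is why the exponent is an integer.

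On the other hand, polynomials of degree about $d(r)/\sqrt\gamma$ can approximately isolate each $\Theta_s$. By that degree, the dimension must have grown by a factor of order $K$. Comparing the two facts gives the bound, and leads to our main result.

**Proposition 5.3.** (*Optimal number of agents*) *There is an absolute constant $C$ such that the following holds. Let $C\log D\le c<D$ and $0<\delta\le1/16$. With $c^-=\lfloor c/8\rfloor$ and $c^+=\min(7c,D-1)$,*
$$\frac1C\,\Gamma(c^-)\log\frac1\delta\ \le\ N^\star(c,\delta)\ \le\ C\,\Gamma(c^+)\Big(d(c^+)+\log\frac1\delta\Big).$$

In this range, $d(c^+)\le\log_2D$. When $\delta\le e^{-d(c^+)}$, the two sides therefore differ only by absolute factors in $N$ and in $c$. Away from the jumps of $d(\cdot)$, they match.

**Corollary 5.4.** (*Staircase*) *In the setting of Proposition 5.3, let $d\ge1$ be an integer with $\delta\le e^{-d}$ and*
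$$8(d+1)D^{1/(d+1)}\le c\le D^{1/d}/8.$$
*For $d=1$, the upper limit may be replaced by $D-1$. Then, with absolute implied constants,*
$$N^\star(c,\delta)=\Theta\Big(\frac{c^2K^{2/d}}{d^2}\log\frac1\delta\Big).$$

Small coalitions are much cheaper.

**Corollary 5.5.** (*Small coalitions*) *If $c\le\frac14\log_2D$ and $0<\delta<1/2$, then $c<N^\star(c,\delta)=\mathcal O\big(c+\log(K/\delta)\big)$.*

## 6. Examples

**All suboptimal arms tied.** Here $D=1$. Perfect privacy is impossible against even one wiretap, however large the gap to the best arm.

**The test problems of Rio et al. (2023).** Their Problem 1 has tier sizes $(1,1,1,7)$, so $D=72$. It admits perfect privacy against $71$ wiretaps but not against $72$. The tier sizes $(1,1,8)$ of their Problem 2 give $D=9$, hence a limit of $8$.

**One runner-up.** Tier sizes $(1,1,K-2)$ give $D=K-1$. For large $K$ and $\delta\le e^{-3}$, Corollary 5.4 and Proposition 5.1 give the following orders.

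| Wiretaps $c$ (rounded) | $N^\star(c,\delta)/\log(1/\delta)$ |
|---|---|
| $D^{1/3}/8$ | $K^{4/3}$ |
| $24D^{1/3}$ | $K^{5/3}$ |
| $D^{1/2}/8$ | $K^2$ |
| $16D^{1/2}$ | $K^3$ |
| $D-1$ | $K^4$ |
| $D$ | impossible |

**All means distinct.** Here $D=(K-1)!$. By Corollary 5.5, $\mathcal O(c+\log(K/\delta))$ agents suffice for coalitions of size up to a constant multiple of $K\log K$.

## 7. Discussion

Agents who share nothing but a bandit can hide its best arm perfectly. Their ability to do so is governed by ties among the suboptimal arms, which are harmless in ordinary BAI. Apart from the sampling step and Corollary 5.5, the proofs use only that $\Theta$ splits into $K$ classes of size $D$. The bounds therefore also apply to sharing any $K$-valued secret, using shares that are i.i.d. given the secret and a uniform $D$-valued seed.

The guarantee has limits. It relies on random labels, and the adversary may learn about the suboptimal arms. Some prior uncertainty is unavoidable: if the adversary can narrow each $\Theta_s$ to one candidate, Proposition 5.1 applies with $D=1$. We have not optimized constants or computation time.

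Three questions remain open. First, the threshold $c<D$ holds for all protocols, but we prove the staircase lower bound only for anonymous ones. Second, for constant $\delta$ and growing $d$, our bounds differ by a factor $d$. Third, we do not know what changes if the coordinator has a return link that the adversary can also read.

## A. Proofs

### A.1. Using the Suboptimal Arms as a Key

**Proof of Lemma 4.1.** Fix an integer $q$ with $Q\le q<2Q$, and let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$.

*Step 1: a subgroup with no short relation.* We find $a\in\mathbb Z^m$ such that
$$\langle v,a\rangle\not\equiv0\pmod q\qquad\text{for all }v\in\mathbb Z^m\text{ with }0<\|v\|_1\le c.\tag{1}$$
Take $a_1=1$. Since $q>c$, this handles every $v$ supported on the first coordinate, and so settles the case $m=1$.

For $m\ge2$, draw $a'=(a_2,\dots,a_m)$ uniformly modulo $q$. Fix a nonzero $v'=(v_2,\dots,v_m)$ with $\|v'\|_1\le c$, and let $g=\gcd(q,v_2,\dots,v_m)\le c$. Then $\langle v',a'\rangle$ is uniform on the multiples of $g$ modulo $q$. It is congruent to an integer of $[-c,c]$ with probability at most $(2c/g+1)g/q\le3c/q$.

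There are at most $2^{m-1}\binom{c+m-1}{m-1}$ such $v'$, and $c\binom{c+m-1}{m-1}\le m\binom{c+m}{m}$. Hence (1) fails with probability at most $3m2^{m-1}/4^m<1$.

*Step 2: separated cosets.* Let $Z=\{wa/q:0\le w<q\}$, a subgroup of $\mathbb T^m$, and put
$$\rho_0^2=\frac{m}{2\pi e}(2QK)^{-2/m}.$$
A Euclidean ball of radius $\rho_0$ in $\mathbb T^m$ has measure at most $(2\pi e\rho_0^2/m)^{m/2}=1/(2QK)$. The $\rho_0$-neighborhoods of fewer than $K$ cosets of $Z$ therefore cannot cover $\mathbb T^m$. Choosing greedily, we obtain $b_1,\dots,b_K$ such that the cosets $Z+b_s$ are at mutual distance at least $\rho_0$.

*Step 3: the map.* Since $D\ge Q$, we can split each $\Theta_s$ into zero or more ordinary blocks of size $Q$ and one final block with size in $[Q,2Q)$. The block sizes are the same for every $s$. Apply Steps 1 and 2 once for the ordinary blocks and once for the final blocks.

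If $\theta$ is element number $w\in\{0,\dots,q-1\}$ of a block of size $q$ in $\Theta_s$, set $z=wa/q+b_s$ and
$$x(\theta)=\big(\cos2\pi z_j,\ \sin2\pi z_j,\ \tau\big)_{j=1}^m,$$
where $\tau=1$ on final blocks and $\tau=-1$ on ordinary blocks.

On a block, $f\circ x$ is a trigonometric polynomial in $z$. Its frequencies satisfy $\|v\|_1\le c$, and its coefficients depend only on $f$ and $\tau$. By (1), averaging over $w$ leaves only the constant term. This proves the first property.

Now let $S(\theta)\ne S(\theta')$. If their values of $\tau$ differ, then $\|x(\theta)-x(\theta')\|_2^2\ge4m\ge\rho^2$. Otherwise, their points $z,z'$ lie in two of the separated cosets. Since $|e^{2\pi\mathrm i t}-1|\ge4\operatorname{dist}(t,\mathbb Z)$, we get $\|x(\theta)-x(\theta')\|_2^2\ge16\rho_0^2\ge\rho^2$. □

**Proof of Lemma 4.2.** We use Theorem 1 of Huber (2016). For known $A>1$ and $\varepsilon\in(0,1)$, it gives an algorithm that turns Bernoulli$(\beta)$ coins into an exact Bernoulli$(A\beta)$ coin, for any unknown $\beta\le(1-\varepsilon)/A$. The algorithm uses at most $9.5A/\varepsilon$ coins in expectation.

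Let $p=\mathbb P(X=1)$ and $\beta=p(1-p)\le1/16$. Two copies of $X$ give a Bernoulli$(\beta)$ coin. With $A=8$ and $\varepsilon=1/2$, we obtain a Bernoulli$(8\beta)$ coin from at most $304$ copies in expectation.

Recall that $\sum_{k\ge0}\binom{2k}{k}y^k=(1-4y)^{-1/2}$ for $0\le y<1/4$. Thus
$$\mathbb P(G=k)=\frac1{\sqrt2}\binom{2k}{k}8^{-k}$$
defines a distribution, and differentiating the series gives $\mathbb EG=1/2$.

Draw $G$ and generate $G$ independent Bernoulli$(8\beta)$ coins. If all equal $1$, which includes the case $G=0$, return a fresh copy of $X$. Otherwise return a uniform sign. Since $1-4\beta=(2p-1)^2$,
$$\mathbb E\sigma=\frac{2p-1}{\sqrt2}\sum_{k\ge0}\binom{2k}{k}\beta^k=\frac{2p-1}{\sqrt2\,|2p-1|}=\frac b{\sqrt2}.$$
The expected number of copies is at most $304/2+1=153$. □

**Proof of Proposition 4.3.** By Hoeffding's inequality, all empirical means are strictly within $\Delta/2$ of their true values with probability at least $1-2Ke^{-n_0\Delta^2/2}\ge15/16$. On this event, $\hat\theta=\theta$.

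Given $(\theta,i,U)$, Lemma 4.2 therefore applies, with $b=1$ if $x_i(\theta)>U$ and $b=-1$ otherwise. The mean of $b$ over $U$ is $x_i(\theta)$. So the message law is exactly
$$p_\theta(i,\sigma)=\frac1{6m}\Big(1+\frac{\sigma x_i(\theta)}{\sqrt2}\Big).\tag{2}$$
The probability of any list of at most $c$ messages is a polynomial of degree at most $c$ in $x(\theta)$. By Lemma 4.1, its average over $\Theta_s$ does not depend on $s$. □

**Proof of Proposition 4.4.** Fix $\theta$ and let $\xi=\hat x-x(\theta)$, which has mean zero by (2). Let
$$\mathcal B=\{v\in\mathbb R^{3m}:\|v\|_2\le\rho,\ \|v\|_\infty\le2\}.$$
If the coordinator errs, then $v=x(\theta')-x(\theta)$ satisfies $\|v\|_2\ge\rho$, $\|v\|_\infty\le2$ and $\langle\xi,v\rangle\ge\|v\|_2^2/2$. Scaling $v$ down to length $\rho$ gives $\sup_{v\in\mathcal B}\langle\xi,v\rangle\ge\rho^2/2$.

In the norm whose unit ball is $\mathcal B$, the standard volume argument gives a $1/2$-net of $\mathcal B$ with at most $5^{3m}$ points. The supremum over $\mathcal B$ is at most twice the maximum over the net. An error therefore implies $\langle\xi,v\rangle\ge\rho^2/4$ for some net point $v$.

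For fixed $v\in\mathcal B$, $\langle\xi,v\rangle$ is the centered average of the $N$ independent variables $3\sqrt2\,m\,\sigma_nv_{i_n}$. Each has variance at most $6m\rho^2$ and lies within $18m$ of its mean. Bernstein's inequality gives
$$\mathbb P\big(\langle\xi,v\rangle\ge\rho^2/4\big)\le\exp\Big(-\frac{N\rho^4/16}{12m\rho^2+3m\rho^2}\Big)=\exp\Big(-\frac{N}{480(2QK)^{2/m}}\Big).$$
A union bound with $5^{3m}\le e^{5m}$ proves the first claim. The second follows from $(2Q)^{1/m}\le8e(1+c/m)$. □

**Proof of Proposition 4.5.** There are $6m$ possible messages, and each copy of $X$ takes $n_0$ rounds. The first claim thus follows from Lemma 4.2.

If the tier distributions are known, so is the stochastic matrix $\Lambda_{\theta\theta'}=\mathbb P_\theta(\hat\theta=\theta')$. Its diagonal entries are at least $15/16$, so $\|I-\Lambda\|_{\infty\to\infty}\le1/8$ and $\|\Lambda^{-1}\|_{\infty\to\infty}\le8/7$. Hence $f_i=\Lambda^{-1}x_i/\sqrt2$ takes values in $[-1,1]$. An agent that computes a single estimate $\hat\theta$ and draws $\sigma$ with mean $f_i(\hat\theta)$ has message law (2). □

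### A.2. The Largest Tolerable Coalition

**Proof of Proposition 5.1.** Fix a measurable set $A_n$ of messages for each agent, and put $f_n(\theta)=\mathbb P_\theta(\mathcal M_n\in A_n)$. For a set $I$ of agents, conditional independence gives
$$M_s(I):=\sum_{\theta\in\Theta_s}\prod_{n\in I}f_n(\theta)=D\cdot\mathbb P(\mathcal M_n\in A_n\text{ for all }n\in I\mid S=s).$$
We show by induction on $|I|$ that $M_s(I)$ does not depend on $s$. For $|I|\le D$, this follows from privacy, since $c\ge D$.

Möbius inversion on the lattice of set partitions $\pi$ of $I$ gives Frobenius's identity
$$\sum_{\substack{\phi:I\to\Theta_s\\ \text{injective}}}\ \prod_{n\in I}f_n(\phi(n))=\sum_{\pi}\ \prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\;M_s(B).$$
If $|I|>D$, the left side is zero. On the right, the one-block partition contributes a nonzero multiple of $M_s(I)$, and every other term involves only proper subsets of $I$. This completes the induction.

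Product sets determine the joint law, so the messages of all $N$ agents are jointly independent of $S$. The coordinator's average success probability is then $1/K$. Conversely, if $c<D$, Propositions 4.3 and 4.4 apply with $m=1$. □

### A.3. The Separation Bound

We first assume that messages take values in a finite set $\mathcal Y$, and remove this assumption at the end. We may assume $\gamma>0$. Write $d=d(r)$.

Let $V_t$ be the span of the functions
$$\theta\mapsto p_\theta(y_1)\cdots p_\theta(y_t),\qquad y_1,\dots,y_t\in\mathcal Y,$$
with $V_0$ the constants. Then $V_tV_u\subseteq V_{t+u}$. Since $\sum_yp_\theta(y)=1$, we also have $V_t\subseteq V_{t+1}$. For nonempty $\Omega\subseteq\Theta$, let $V_t^\Omega$ be the space of restrictions to $\Omega$, and let $h_\Omega(t)=\dim V_t^\Omega$. Write $h=h_\Theta$.

The hypothesis says that $E_1,\dots,E_K$ agree on $V_c$. If $f\in V_r$ vanishes on $\Theta_1$, then $E_sf^2=E_1f^2=0$ for every $s$, so $f=0$. Therefore
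$$h_\Omega(r)\le h(r)\le D<\binom{r+d+1}{r}.\tag{3}$$

**Lemma A.1.** (*Growth*) *For every nonempty $\Omega\subseteq\Theta$ and all integers $t\ge r$ and $u\ge0$,*
$$h_\Omega(t+u)\le2\,(1+2u/t)^d\,h_\Omega(t).$$

*Proof.* The function $h_\Omega$ is the Hilbert function of the graded algebra $\bigoplus_tV_t^\Omega$, which is generated in degree one. We use Macaulay's theorem in its iterated form (Bruns & Herzog, 1998, Section 4.2, Theorem 4.2.10). For $t\ge1$, there is a unique expansion
$$h_\Omega(t)=\sum_{i=j}^t\binom{i+a_i}{i},\qquad j\ge1,\quad a_t\ge\dots\ge a_j\ge0,$$
and for every $u\ge0$,
$$h_\Omega(t+u)\le\sum_{i=j}^t\binom{i+u+a_i}{i+u}.\tag{4}$$

For $t=r$, (3) forces all $a_i\le d$. Then (4) gives, for every $t\ge r$,
$$h_\Omega(t)\le\sum_{i=1}^t\binom{i+d}{i}<\binom{t+d+1}{t}.$$
So all $a_i\le d$ in the expansion at every $t\ge r$.

The terms of (4) are nondecreasing in $i$, and at least half of the indices satisfy $i>t/2$. Those indices thus contribute at least half of the sum. For each of them,
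$$\binom{i+u+a_i}{i+u}\Big/\binom{i+a_i}{i}=\prod_{l=1}^{a_i}\Big(1+\frac u{i+l}\Big)\le(1+2u/t)^d.$$
Summing proves the lemma. □

The next lemma builds a polynomial kernel concentrated on pairs that are close in Hellinger distance. Its bound does not depend on $|\mathcal Y|$.

**Lemma A.2.** (*Localized kernel*) *Let $\nu$ be positive weights on $\Omega$. Equip $\mathbb R^\Omega$ with the inner product $\sum_\theta\nu(\theta)f(\theta)g(\theta)$ and the orthonormal basis $e_\theta=\mathbf 1_{\{\theta\}}/\sqrt{\nu(\theta)}$. For integers $t\ge0$ and $u\ge1$, there is a symmetric operator $\Phi$ with range in $V^\Omega_{t+u}$ whose entries in this basis satisfy*
$$\sum_{\theta,\theta'}\Phi_{\theta\theta'}^2\ge h_\Omega(t),\qquad\sum_{\theta,\theta'}\Phi_{\theta\theta'}^2H^2(\theta,\theta')\le\frac{2h_\Omega(t+u)}{u^2}.$$

*Proof.* Put $n=t+u$. Let $W_{-1}=\{0\}$, let $W_j=V_j^\Omega$ for $0\le j\le n$, and let $W_j=\mathbb R^\Omega$ for $j>n$. Let $\Pi_j$ be the orthogonal projection onto $W_j\cap W_{j-1}^\perp$, and let $P$ be the orthogonal projection onto $W_n$. Define
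$$\Phi=\sum_jg_j\Pi_j,\qquad g_j=\min\Big\{1,\max\Big\{0,\frac{n-j}{u}\Big\}\Big\}.$$
The range of $\Phi$ lies in $W_n$. Since $\Phi$ is the identity on $W_t$, the first inequality holds.

Fix $y\in\mathcal Y$ and $\kappa>0$. Let $R$ be multiplication by $\alpha_\theta=\sqrt{p_\theta(y)+\kappa}$. Then $R^2W_j\subseteq W_{j+1}$ for all $j$.

Take a QR factorization of $R$ in an orthonormal basis adapted to $W_0\subseteq W_1\subseteq\cdots$. It gives an orthogonal operator $O$ such that $B=OR$ satisfies $BW_j=W_j$ for all $j$. Since $B^\top B=R^2$, the operator $B^\top=R^2B^{-1}$ maps $W_j$ into $W_{j+1}$. These two facts show that $\Pi_iB\Pi_j=0$ unless $i\in\{j-1,j\}$. Hence
$$J:=\Phi B-B\Phi=\sum_{j\ge1}(g_{j-1}-g_j)\,\Pi_{j-1}B\Pi_j.$$
The coefficients are at most $1/u$ and vanish for $j>n$. In Frobenius norm, this gives
$$\|J\|_F^2\le u^{-2}\|BP\|_F^2=u^{-2}\operatorname{tr}(R^2P).\tag{5}$$

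We now transfer (5) from $B$ to $R$, which is the Araki–Yamagami step. With $Z=O^\top J$,
$$\Phi R^2-R^2\Phi=B^\top J-J^\top B=RZ-Z^\top R.$$
In the basis $(e_\theta)$, this reads
$$\Phi_{\theta\theta'}(\alpha_{\theta'}^2-\alpha_\theta^2)=\alpha_\theta Z_{\theta\theta'}-\alpha_{\theta'}Z_{\theta'\theta}.$$
Dividing by $\alpha_\theta+\alpha_{\theta'}$ gives $|\Phi_{\theta\theta'}|\,|\alpha_\theta-\alpha_{\theta'}|\le\max(|Z_{\theta\theta'}|,|Z_{\theta'\theta}|)$. Since $\|Z\|_F=\|J\|_F$, we obtain
$$\sum_{\theta,\theta'}\Phi_{\theta\theta'}^2(\alpha_\theta-\alpha_{\theta'})^2\le2u^{-2}\operatorname{tr}(R^2P).$$

Neither $\Phi$ nor $P$ depends on $y$ or $\kappa$. Let $\kappa\to0$ and sum over $y$. The operators $R^2$ then sum to the identity, and $\operatorname{tr}P=h_\Omega(n)$. This proves the second inequality. □

A *selector of degree $T$* is a family of nonnegative functions $F_1,\dots,F_K\in V_T$ such that, with $F=\sum_sF_s$,
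$$F_{S(\theta)}(\theta)>\tfrac12F(\theta)\qquad\text{for every }\theta\in\Theta.$$

**Lemma A.3.** (*Separation gives a selector*) *If an integer $u$ satisfies $du\ge r$ and $\gamma u^2\ge60$, there is a selector of degree $4du$.*

*Proof.* As $(F_s)$ ranges over nonnegative families in $V_{4du}$, the functions $\theta\mapsto F_{S(\theta)}(\theta)-\frac12F(\theta)$ form a convex cone. Suppose this cone misses the open positive orthant of $\mathbb R^\Theta$. A separating hyperplane then gives a nonzero $\nu\ge0$ such that, for every such family,
$$\sum_\theta\nu(\theta)\Big(F_{S(\theta)}(\theta)-\tfrac12F(\theta)\Big)\le0.\tag{6}$$

Let $\Omega$ be the support of $\nu$, and apply Lemma A.2 with $t=du$. Lemma A.1 gives $h_\Omega(t+u)\le2e^2h_\Omega(t)<15h_\Omega(t)$. Therefore
$$\sum_{S(\theta)\ne S(\theta')}\Phi_{\theta\theta'}^2\le\frac{2h_\Omega(t+u)}{\gamma u^2}<\frac{h_\Omega(t)}2\le\frac12\sum_{\theta,\theta'}\Phi_{\theta\theta'}^2.\tag{7}$$

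For each $\theta'\in\Omega$, choose $f_{\theta'}\in V_{t+u}$ whose restriction to $\Omega$ is $\Phi e_{\theta'}$. Put
$$F_s=\sum_{\theta'\in\Omega\cap\Theta_s}f_{\theta'}^2.$$
These functions are nonnegative on all of $\Theta$, and they lie in $V_{2(d+1)u}\subseteq V_{4du}$. For $\theta\in\Omega$, we have $\nu(\theta)F_s(\theta)=\sum_{\theta'\in\Omega\cap\Theta_s}\Phi_{\theta\theta'}^2$. By (7), the left side of (6) is positive for this family, a contradiction. □

**Lemma A.4.** (*Privacy makes selectors large*) *If a selector of degree $T$ exists, then $T>c$ and $h(r+T)\ge Kh(r)/4$.*

*Proof.* If $T\le c$, privacy gives $E_1F_s=E_sF_s>\frac12E_sF=\frac12E_1F$ for every $s$. Summing over $s$ gives $E_1F>\frac K2E_1F$. This is impossible, since $K\ge2$ and $F\ge0$.

For the second claim, note that $F>0$ everywhere. Put $G_s=F_s/F$, so that $\sum_sG_s^2\le1$, and $G_s>1/2$ on $\Theta_s$. On $V_r$, the bilinear form $E_s[fg]$ does not depend on $s$. It is positive definite by the argument preceding (3). Let $\psi_1,\dots,\psi_{h(r)}$ be an orthonormal basis for it, and define a square matrix of order $Kh(r)$ by
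$$A_{(s,j),(s',j')}=E_{s'}[G_s\psi_j\psi_{j'}].$$

Row $(s,j)$ is the image of $F_s\psi_j\in V_{r+T}$ under one fixed linear map. Hence $\operatorname{rank}A\le h(r+T)$. Every diagonal entry exceeds $1/2$, so $\operatorname{tr}A\ge Kh(r)/2$. Bessel's inequality on each $\Theta_{s'}$ gives
$$\|A\|_F^2\le\sum_{s',j}E_{s'}\Big[\sum_sG_s^2\psi_j^2\Big]\le Kh(r).$$
Every square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$. Thus $\operatorname{rank}A\ge Kh(r)/4$. □

**Proof of Proposition 5.2.** Let $u$ be the least positive integer with $du\ge r$ and $\gamma u^2\ge60$. Lemmas A.3 and A.4 give $4du>c\ge8r$, that is, $du>2r$.

Since $d\le r$, it follows that $u\ge3$ and $d(u-1)\ge r$. Minimality of $u$ then forces $\gamma(u-1)^2<60$, and so
$$\gamma u^2<135.$$

Lemmas A.4 and A.1 also give
$$\frac K4\,h(r)\le h(r+4du)\le2\Big(1+\frac{8du}{r}\Big)^dh(r).$$
Using $du>2r$ again, we get $K\le8\,(8.5\,du/r)^d\le(68\,du/r)^d$. Thus $u^2\ge\Gamma(r)/68^2$, and
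$$\gamma<\frac{135\cdot68^2}{\Gamma(r)}<\frac{10^6}{\Gamma(r)}.$$

Finally, consider an arbitrary message space. Replacing each message by its cell in a finite partition preserves the hypothesis. Squared Hellinger distance is the supremum of its values over finite partitions, and it does not decrease under refinement. Since $\Theta$ is finite, a common refinement approximates all pairwise distances at once. The bound therefore passes to the limit. □

### A.4. The Optimal Number of Agents

If $\delta<1/2$, every perfectly $c$-private and $\delta$-correct protocol has $N>c$. Otherwise, the coordinator's own view would be independent of $S$.

**Proof of Proposition 5.3.** Since $\binom{j+d}{d}\ge2^{\min(j,d)}$, we have
$$d(j)\le\log_2D\qquad\text{whenever }\log_2D<j<D.\tag{8}$$
Choose $C$ large enough that $c\ge C\log D$ implies $c^-\ge1000\log_2D$.

*Lower bound.* Take $r=c^-$. By (8), $d(r)\le r/1000$, so $\Gamma(r)\ge10^6$. Since $N>c$, privacy gives the hypothesis of Proposition 5.2. Hence $\gamma\le10^6/\Gamma(r)\le1$.

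Let $\theta,\theta'$ attain the minimum defining $\gamma$. The Hellinger affinity of $p_\theta^{\otimes N}$ and $p_{\theta'}^{\otimes N}$ is $(1-\gamma/2)^N\ge e^{-N\gamma}$. The coordinator returns $S(\theta)$ with probability at least $1-\delta$ under $\theta$, and at most $\delta$ under $\theta'$. By data processing, the affinity is at most $2\sqrt\delta$. Therefore
$$N\gamma\ge\frac12\log\frac1{4\delta}\ge\frac14\log\frac1\delta,$$
which gives $N\ge\Gamma(c^-)\log(1/\delta)/(4\cdot10^6)$.

*Upper bound.* Take $m=d(c^+)$. By (8), $m\le c$. If $m=1$, it is admissible because $c<D$. If $m\ge2$, then $c^+=7c$, since $d(D-1)=1$. For $1\le i\le m\le c$, we have $(7c+i)/(c+i)\ge4$. Consequently,
$$4^m\binom{c+m}{m}\le\binom{7c+m}{m}\le D,$$
and $m$ is again admissible. Finally, $(1+c/m)^2K^{2/m}\le4\Gamma(c^+)$, so Propositions 4.3 and 4.4 give the claim. □

**Proof of Corollary 5.4.** The lower limit on $c$ gives
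$$\binom{c^-+d+1}{d+1}\ge\Big(\frac{c^-+d+1}{d+1}\Big)^{d+1}>\Big(\frac{c}{8(d+1)}\Big)^{d+1}\ge D,$$
so $d(c^-)\le d$. The upper limit gives $\binom{c^++d}{d}\le(8c)^d\le D$, so $d(c^+)\ge d$. For $d=1$, the last conclusion holds for every $c<D$.

By monotonicity, $d(c^-)=d(c^+)=d$. Both $c^-$ and $c^+$ are within absolute factors of $c$, and $d\le\log(1/\delta)$. Proposition 5.3 now gives the result. □

**Proof of Corollary 5.5.** The lower bound was noted at the start of this section. For the upper bound, $D>1$ means that the suboptimal arms occupy at least two tiers, so $D\ge K-1$. Take
$$m=\max\big\{c,\lfloor\tfrac14\log_2(K-1)\rfloor\big\}.$$
Then $c\le m\le\frac14\log_2D$, so $Q\le4^m2^{c+m}\le16^m\le D$ and $m$ is admissible. Moreover, $(1+c/m)^2K^{2/m}=\mathcal O(1)$. Propositions 4.3 and 4.4 give $N^\star(c,\delta)=\mathcal O(m+\log(1/\delta))$, as claimed. □
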